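\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\title{Learning Mixed Logit Models from Three-Way Choices\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population consists of $k$ classes, each with a linear utility on $\R^d$. Every individual is seen once, picking one item from a slate of Gaussian items. With slates of two this is a mixture of linear classifiers, which statistical query algorithms cannot learn in polynomial time. We show that slates of three suffice. Our algorithm learns the choice probabilities to error $\epsilon$ in time $\poly(d,k,1/\epsilon)$, for logit, probit or noiseless choices, with no condition on the utilities, the mixing weights or the noise levels. For noiseless choices it also recovers the distribution of preferences in Wasserstein distance, and for separated logit classes it recovers all parameters. The method correlates the event that one item wins with score functions of the difference of the other two. We prove that these cross-moments are, up to a known sign, positive semidefinite at every even order.
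\end{abstract}

\section{Introduction}

The mixed logit model is a standard description of choice in a heterogeneous population~\cite{KR,MT}. An individual belongs to a hidden class, scores each item by a linear function of its features plus noise, and takes the best one. The same model describes annotators who disagree when they compare the outputs of a language model~\cite{CSS}.

The model is identifiable under mild conditions~\cite{FKRB}, but it is usually fitted by expectation maximization or other local searches. Guaranteed methods need non-degenerate utility vectors, repeated observations of each individual, or time that is superpolynomial as the number of classes grows. To our knowledge it has been open whether general mixtures can be learned in polynomial time from one choice per individual, for any slate size, even with Gaussian features and no noise.

For pairs the evidence is negative. A noiseless comparison is a linear classifier applied to the difference of two items. Mixtures of $k$ classifiers with separation $\Delta$ can be learned in time roughly $d^{O(\log k/\Delta^2)}$~\cite{CDV}. Diakonikolas, Kane and Sun~\cite{DKS} prove that statistical query algorithms need complexity $d^{\poly(1/\Delta)\log k}$ to learn them in total variation, even with uniform weights.

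We show that a third item removes this barrier. We start from the method of Sedghi, Janzamin and Anandkumar~\cite{SJA} for mixtures of generalized linear models. They observe that the cross-moment of the response with a score function of the input is a sum of rank-one tensors, one for each class. When the coefficients in this sum vanish, they restore them by transforming the response. For pairs, no transformation restores the coefficients of even order. For triples there is one that restores all of them, with the same sign in every class.

\subsection{Summary of Results}

\begin{theorem}[Informal Result]
Each individual in a population of $k$ classes makes one choice among three standard Gaussian items in $\R^d$.
\begin{enumerate}
\item For arbitrary logit, probit or noiseless classes, the choice probabilities can be learned to error $\epsilon$ in time $\poly(d,k,1/\epsilon)$.
\item For noiseless classes, the distribution of utility directions can be learned to Wasserstein error $\epsilon$ in time $\poly(d,k,1/\epsilon)$.
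\item For logit classes with $\Delta$-separated directions, weights at least $w_{\min}$ and norms between two positive constants, all parameters can be learned to error $\epsilon$ in time $e^{O(1/\Delta^2)}\poly(d,k,1/w_{\min},1/\epsilon)$.
\end{enumerate}
\end{theorem}

The formal statements are Theorems~\ref{thm:predict}, \ref{thm:noiseless} and~\ref{thm:logit}. The first two assume no separation, linear independence or minimum weight, and $k$ may exceed $d$. The second covers the populations that are hard in~\cite{DKS}, and its output predicts their pairwise comparisons. Thus, as far as statistical query lower bounds indicate, three is the smallest slate size that permits efficient learning.

\subsection{Overview of Techniques}

\paragraph{The third item gives a positive definite link:} Take the response to be the event that item 3 wins, and the input to be the difference of items 1 and 2. Each class becomes a generalized linear model with an even link. We prove that this link has a nonnegative Fourier transform at every noise level, so classes cannot cancel in the even cross-moments. We also prove that a class has a noticeable coefficient at order $2m$ whenever order $m$ matters for predicting its choices.

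\paragraph{Score functions of polynomial order:} Positive semidefinite moments of rank $k$ can be located one order at a time, by the iterative projection method of~\cite{LL,DK}. In those papers order $m$ costs at least exponentially in $m$, while we need $m=\poly(1/\epsilon)$. We store each test tensor as a product of $d$ small matrices, one for each coordinate. Since the Gaussian density factors over coordinates, the score function can then be contracted exactly. A truncation after each order keeps the matrices small and incurs only additive error.

\section{Problem Formulation}

\paragraph{Notations:} We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_\op$ for the operator norm. For a function of Gaussian variables, $\|f\|^2=\E|f|^2$. The orthogonal projection onto symmetric tensors is $\Sym$. The Wasserstein distance $W_1$ uses Euclidean cost. The letters $c,C$ denote positive constants that may change between occurrences; they are absolute unless stated otherwise. Time is counted in real arithmetic, with eigenvalue and singular value decompositions available at polynomial cost. It also bounds the number of samples.

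\paragraph{Score functions:} Let $\gamma$ be the density of $\mathcal N(0,I_d)$. The score function of order $m$~\cite{JSA}, normalized, is
\[
H_m(z)=\frac{(-1)^m}{\sqrt{m!}}\,\frac{\nabla^{(m)}\gamma(z)}{\gamma(z)} .
\]
For $d=1$ it is the orthonormal Hermite polynomial $h_m=\mathrm{He}_m/\sqrt{m!}$. For unit $u$ and tensors $A,A'$ we have the standard identities
\begin{equation}\label{eq:orth}
\ip{u^{\otimes m},H_m(z)}=h_m(\ip{u,z}),\qquad
\E\big[\ip{A,H_m}\ip{A',H_m}\big]=\ip{\Sym A,\Sym A'},
\end{equation}
and score functions of different orders are uncorrelated. These give Stein's identity for every square-integrable $q$:
\begin{equation}\label{eq:stein}
\E\big[q(\ip{u,z})H_m(z)\big]=\E[q\,h_m]\cdot u^{\otimes m}.
\end{equation}

\subsection{Learning Problem}

A sample consists of independent items $x_1,x_2,x_3\sim\mathcal N(0,I_d)$ and a choice $y\in\{1,2,3\}$. A hidden class $j\in[k]$ is drawn with probability $w_j$, independently of the items. The class has a unit vector $u_j$, and
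\[
y=\arg\max_i\ \big(\beta\ip{u_j,x_i}+\xi_i\big).
\]
The noise variables $\xi_i$ are independent standard Gumbel (\emph{logit}) or standard Gaussian (\emph{probit}). The precision $\beta$ lies in $[0,\infty]$, where $\beta=\infty$ means \emph{noiseless} choice. The precision and the noise type are unknown and may depend on the class. They may even be random within a class, independently of the items.

The contrasts
\[
z=(x_1-x_2)/\sqrt2,\qquad z'=(2x_3-x_1-x_2)/\sqrt6
\]
are independent standard Gaussian vectors. Put $s=\ip{u_j,z}$ and $t=\ip{u_j,z'}$. Up to a common shift, the three numbers $\ip{u_j,x_i}$ are $(s/\sqrt2,\,-s/\sqrt2,\,\sqrt{3/2}\,t)$. Hence the vector of choice probabilities is
\begin{equation}\label{eq:model}
p(z,z')=\sum_{j\in[k]}w_j\,g_j\big(\ip{u_j,z},\ip{u_j,z'}\big).
\end{equation}
Here $g_j=(g_j^1,g_j^2,g_j^3)$ is a \emph{choice rule}, meaning an average of logit, probit and noiseless rules. It takes values in the probability simplex, so $\|g_j\|\le1$. Given independent samples, we wish to learn $p$ and, where possible, the parameters. Except in Theorem~\ref{thm:logit}, $k$ need only be an upper bound on the number of classes.

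\section{Learning Choice Probabilities}

We first explain the role of the third item, then derive the moment form, and then analyze Algorithm~\ref{alg:main}.

\subsection{Toy Example: noiseless choices}

Suppose that only $x_1$ and $x_2$ are offered. Replacing $z$ by $-z$ swaps the items, so the conditional mean of any function of $y$ is a constant plus an odd function of $z$. Its cross-moment with $H_{2m}(z)$ is zero for all $m\ge1$. The odd moments remain, but different classes can cancel in them.

Now offer $x_3$ as well. It wins when $\sqrt3\,t>|s|$. Given $s$, this has probability $q(s)=\Pr_t[\sqrt3\,t>|s|]$. The function $q$ is even, and it is convex and decreases to zero on $[0,\infty)$. By P\'olya's criterion it is a positive mixture of cosines. Since
\begin{equation}\label{eq:cos}
\E[\cos(\zeta s)h_{2m}(s)]=(-1)^m\kappa_m(\zeta),\qquad \kappa_m(\zeta):=\frac{\zeta^{2m}e^{-\zeta^2/2}}{\sqrt{(2m)!}},
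\end{equation}
the coefficient of $q$ at order $2m$ has sign $(-1)^m$.

\subsection{Moment Forms}

Expand a choice rule as $g(s,t)=\sum_{a,b}\hat g(a,b)h_a(s)h_b(t)$, and define
\[
\rho_m(g)=(-1)^m\,\E[g^3(s,t)h_{2m}(s)],\qquad
\tau_m(g)^2=\sum_{\max(a,b)\ge m}|\hat g(a,b)|^2 .
\]
Both $\rho_m$ and $\tau_m$ are at most 1.

\begin{lemma}[Even cross-moments]\label{lem:moment}
We have
\[
M_m:=(-1)^m\,\E\big[\one\{y=3\}H_{2m}(z)\big]=\sum_{j\in[k]}w_j\,\rho_m(g_j)\,u_j^{\otimes 2m}.
\]
\end{lemma}

This follows by averaging~\eqref{eq:model} over $z'$ and applying~\eqref{eq:stein}. The next lemma is the main structural result. It takes the place of a non-degeneracy assumption.

\begin{lemma}[Sign and size of the coefficients]\label{lem:pos}
There is an absolute constant $C_0\ge1$ such that every choice rule $g$ and every $m\ge1$ satisfy
\[
\tau_m(g)\le C_0\,m^{-1/4},\qquad \rho_m(g)\ge\Big(\frac{\tau_m(g)}{2m}\Big)^{C_0}.
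\]
Moreover, the logit rule of precision $\beta\in(0,\infty]$ satisfies $\rho_m\ge c\,m^{-5/4}e^{-18\sqrt m/\beta}$.
\end{lemma}

See Appendix~\ref{app:pos} for the proof. P\'olya's criterion does not apply to the logit rule, and for large fixed $t$ the Fourier transform of $g^3(\cdot,t)$ changes sign. Positivity appears only after averaging over $t$.

\subsection{Learning from High Order Moments}

By the two lemmas, $M_m$ is a positive semidefinite $d^m\times d^m$ matrix of rank at most $k$. We find its range implicitly.

A \emph{sketch} of order $m$ is a linear map $T:(\R^d)^{\otimes m}\to\R^k$ with $\|T\|_\op\le1$ and $T=T\Sym$. Its \emph{loss} at a unit vector $u$ is $\ell(T,u)=1-|Tu^{\otimes m}|^2$. Expanding the square gives
\begin{equation}\label{eq:loss}
|T^\top Tu^{\otimes m}-u^{\otimes m}|^2\le\ell(T,u).
\end{equation}
A sketch is determined by the polynomial map $v\mapsto Tv^{\otimes m}$. We store this map as a \emph{train},
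\[
(Tv^{\otimes m})^\top=A_1(v_1)A_2(v_2)\cdots A_d(v_d),
\]
where $A_i$ is a matrix of polynomials in $v_i$ of degree at most $m$. The \emph{width} is the largest inner dimension in the product.

\begin{lemma}[Compression]\label{lem:compress}
Given $\eta\in(0,1)$ and a train of width $R$ for a sketch $T'$ of order $m$, one can compute in time $\poly(d,k,m,R)$ a sketch $T=\mathrm{Compress}(T',\eta)$ with a train of width at most $kd^2(m+1)^2/\eta^2$, such that $|(T-T')u^{\otimes m}|\le\eta$ for every unit vector $u$.
\end{lemma}

The proof, and the operations on trains that we need, are in Appendix~\ref{app:train}.

\begin{algorithm}[t]
\caption{Learning a mixture from three-way choices}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Samples $(x_1,x_2,x_3,y)$, number of classes $k$, order $L$, accuracies $\eta$ and $\epsilon$.
\STATE Set $T_0=e_1\in\R^k$, a sketch of order 0.
\FOR{$m=1$ to $L$}
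\STATE Let $T^+=I_d\otimes T_{m-1}$. Compute the average $\widehat N$ of the $dk\times dk$ matrix $(-1)^m\one\{y=3\}\,T^+H_{2m}(z)(T^+)^\top$ over $\lceil100Ld^2k^2/\eta^2\rceil$ fresh samples.
\STATE Let $V$ hold orthonormal eigenvectors for the $k$ largest eigenvalues of $\widehat N$.
\STATE Set $T_m=\mathrm{Compress}(V^\top T^+\Sym,\ \eta)$.
\ENDFOR
\STATE Let $\Phi(z,z')$ be the concatenation of $T_aH_a(z)\otimes T_bH_b(z')$ over $0\le a,b\le L$.
\STATE Compute the averages $\hat c_i$ of $\one\{y=i\}\Phi$ over $\lceil100k^2(L+1)^2/\epsilon^2\rceil$ fresh samples.
\RETURN $\hat p$, the pointwise projection of $(\hat c_i^\top\Phi)_{i=1}^3$ onto the probability simplex.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Recovery of the moment subspaces]\label{thm:sketch}
The loop of Algorithm~\ref{alg:main} runs in time $\poly(d,k,L,1/\eta)$. With probability at least $0.99$, for all $j\in[k]$ and $m\le L$,
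\[
\ell(T_m,u_j)\le\sum_{l=1}^m\frac{4\eta}{w_j\,\rho_l(g_j)} .
\]
\end{theorem}

For the proof, see Appendix~\ref{app:sketch}. A zero denominator makes the bound vacuous.

\begin{theorem}[Learning choice probabilities]\label{thm:predict}
For every $\epsilon\in(0,1/2)$ there are $L=\poly(1/\epsilon)$ and $\eta=1/\poly(k,1/\epsilon)$ such that the following holds for every model~\eqref{eq:model}. Algorithm~\ref{alg:main} runs in time $\poly(d,k,1/\epsilon)$, and $\|\hat p-p\|\le5\epsilon$ with probability at least $0.98$. The degrees of the polynomials are absolute constants.
\end{theorem}

\paragraph{Proof outline:} Cut the expansion of $g_j$ at the first order where its tail is at most $\epsilon$. Below that order, Lemma~\ref{lem:pos} makes every $\rho_l(g_j)$ polynomially large, so the sketches retain $u_j$ unless $w_j$ is negligible. Above that order the sketches may lose the class, at a cost of only $\epsilon$. The algorithm need not know where these cuts lie. The full proof is in Appendix~\ref{app:predict}.

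\paragraph{Remark: Other inputs.} Only differences of items are used, so each slate may have an arbitrary common offset. A known covariance is removed by whitening, which changes the directions and precisions but preserves the form~\eqref{eq:model}. Full rankings of three or more items are also covered, since they reveal the best of the first three.

\section{Learning the Parameters}

\subsection{Recovering Directions from a Sketch}

Let $\mathcal G$ be the set of matrices $(e_ae_b^\top+e_be_a^\top)/2$ with $1\le a\le b\le d$. For a sketch $T$ of order $m$ and $\Gamma\in\mathcal G$, define the symmetric $k\times k$ matrix
\[
X_\Gamma=T\,(\Gamma\otimes I_d^{\otimes(m-1)})\,T^\top .
\]
Call a unit vector $u$ \emph{$\delta$-resolved} if $f=Tu^{\otimes m}$ satisfies $|f|\ge1-\delta$ and $|X_\Gamma f-(u^\top\Gamma u)f|\le\delta$ for all $\Gamma\in\mathcal G$. In words, $f$ is nearly a joint eigenvector, and its eigenvalues are the entries of $uu^\top$.

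\begin{lemma}[Small loss implies resolution]\label{lem:resolve}
Let $T$ be a sketch of order $m\ge1$, and let $\chi>0$.
\begin{enumerate}
\item[(i)] If $\ell(T,u)\le\chi^2$, then $u$ is $(\chi+m^{-1/2})$-resolved.
\item[(ii)] Suppose that $\chi\le1/(4k)$, that $\ell(T,u_j)\le\chi^2$ for all $j\in[k]$, and that $|\ip{u_i,u_j}|^{m-1}\le\chi$ for $i\ne j$. Then every $u_j$ is $8\sqrt k\,\chi$-resolved.
\end{enumerate}
\end{lemma}

\begin{lemma}[Extraction]\label{lem:extract}
Let $\epsilon_1\in(0,1)$ and $\delta=\epsilon_1/(1600k^2d^5)$. A randomized polynomial-time procedure takes $\epsilon_1$ and a train for $T$ and returns at most $2k$ unit vectors, with the following guarantee. Fix any set of at most $k$ vectors that are $\delta$-resolved. With probability at least $0.99$, each of them is within $\epsilon_1$ of an output, up to sign. On the same event, if the set has $k$ members and $|u_i\pm u_j|>2\epsilon_1$ for $i\ne j$, there are exactly $k$ outputs.
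\end{lemma}

The proofs are in Appendices~\ref{app:resolve} and~\ref{app:extract}.

\subsection{Learning Noiseless Mixtures}

For a distribution $G$ on the unit sphere, let $p_G$ denote the choice probabilities of the noiseless population whose directions have law $G$.

\begin{lemma}[Stability]\label{lem:w1}
If the supports of $G$ and $G'$ have at most $n$ points in total, then $W_1(G,G')\le Cn^{9/4}\|p_G-p_{G'}\|^{1/3}$.
\end{lemma}

No such bound holds for pairs, since equal masses at $u$ and $-u$ produce a fair coin for every $u$.

\begin{theorem}[Recovery without separation]\label{thm:noiseless}
Suppose that all classes are noiseless, and let $G$ put mass $w_j$ on $u_j$. In time $\poly(d,k,1/\epsilon)$ one can compute a distribution $\widehat G$ on at most $4k$ unit vectors such that $W_1(\widehat G,G)\le\epsilon$ with probability at least $0.9$.
\end{theorem}

The algorithm extracts directions from a sketch of polynomial order and fits their weights by least squares. Both statements are proved in Appendix~\ref{app:noiseless}.

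\paragraph{Remark: Other slate sizes.} Unit vectors $u$ and $v$ disagree on a Gaussian pair with probability at most $|u-v|/2$. Hence $\widehat G$ predicts the ranking of any number $N\ge2$ of Gaussian items, with expected total variation error at most $N^2\epsilon/4$.

\subsection{Learning Latent Class Logit Models}

Now let class $j$ follow the logit rule with a single precision $\beta_j$. With $\theta_j=\beta_ju_j$, the model is
\[
\Pr[y=i\mid x_1,x_2,x_3]=\sum_{j\in[k]}w_j\,\frac{e^{\ip{\theta_j,x_i}}}{\sum_{l=1}^3e^{\ip{\theta_j,x_l}}}.
\]

\begin{theorem}[Recovery of all logit parameters]\label{thm:logit}
Suppose that $\beta_j\in[1/B,B]$, $w_j\ge w_{\min}$, and $|u_i\pm u_j|\ge\Delta$ for $i\neq j$, where $k$, $B$, $w_{\min}$ and $\Delta\in(0,1]$ are known. Let $\epsilon\in(0,1/2)$. In time
\[
e^{C_B/\Delta^2}\Big(\frac{dk}{\epsilon\,w_{\min}}\Big)^{C_B},
\]
where $C_B$ depends only on $B$, one can compute estimates which, with probability at least $0.9$ and up to a permutation, satisfy $|\hat w_j-w_j|\le\epsilon$ and $|\hat\theta_j-\theta_j|\le\epsilon$ for all $j$.
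\end{theorem}

\paragraph{Proof outline:} Under separation, a sketch of logarithmic order resolves the directions. Along a recovered direction, the high order moments see essentially one class. They determine the complex poles and residues of its weighted logit rule, and therefore its sign, precision and weight. See Appendix~\ref{app:logit}.

\section{Related Works}

\textbf{Mixed logit models:} McFadden and Train~\cite{MT} show that mixed logit approximates general random utility models, and Fox et al.~\cite{FKRB} prove identifiability. The conditional gradient method of~\cite{JSV} solves a nonconvex problem at each step. The guarantees in~\cite{HSY} use repeated choices by each individual. Bing et al.~\cite{BBNW} use derivatives of the feature density to estimate moments of softmax mixtures over a large set of items. Their moments have order proportional to $k$, and the bounds are not polynomial in $k$.

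\medskip\noindent
\textbf{Triples versus pairs:} Triples are known to carry statistical information that pairs lack. This has been shown for mixtures of two logits without features~\cite{CKT}, for heterogeneous annotators~\cite{CSS}, and for correlated probit models~\cite{CDFM}. The advantage shown here is computational. It concerns prediction as well as estimation, and it persists for separated directions.

\medskip\noindent
\textbf{Mixtures of classifiers:} Sun et al.~\cite{SIM} recover the span of the classifiers. Sedghi et al.~\cite{SJA} recover linearly independent or incoherent weight vectors from a third order moment, and note that this extends to multi-class responses. The closest results for general mixtures are the upper bound of~\cite{CDV} and the lower bound of~\cite{DKS}, both for binary responses. Theorem~\ref{thm:noiseless} replaces their $d^{\poly(1/\Delta)\log k}$ by a fixed polynomial, at the price of one more item.

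\medskip\noindent
\textbf{Implicit moment methods:} Iterative projection is due to Liu and Li~\cite{LL}. Diakonikolas and Kane~\cite{DK} generalize it and learn positive combinations of one known activation in time exponential in the degree. For ReLUs this is $\poly(d,k)2^{\poly(1/\epsilon)}$. Polynomial dependence on the accuracy has recently been obtained for positive sums of ReLUs~\cite{DDWZ}, mixtures of linear regressions~\cite{MLR}, and Gaussian location mixtures~\cite{TH}, the last using tensor trains. Those results concern other models, and we do not use them. In our problem the links are unknown and vary between classes, and positivity has to be established by Lemma~\ref{lem:pos}.

\medskip\noindent
\textbf{Other borrowed tools:} That powers of linear forms have narrow trains goes back to Saxena's duality trick~\cite{Sax}. Our compression is the rounding algorithm of Oseledets~\cite{Ose}. Its analysis through overlaps with low-rank states follows work on matrix product states~\cite{LVV,BBK}. Lemma~\ref{lem:resolve}(i) is the law of large numbers for product states~\cite{Har}. Lemma~\ref{lem:w1} combines the energy distance~\cite{SR} with slicing of atomic measures, as in~\cite{DWYZ}.

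\section{Conclusion}

One three-way choice per individual suffices to learn an arbitrary finite mixture of linear preferences in polynomial time. The reason is that the third item makes the even score function moments positive semidefinite.

Several questions remain. We assume Gaussian items and a class that is independent of them. We do not treat data that record only the winner among four or more items. The predictor in Theorem~\ref{thm:predict} is not itself a mixed logit model. Finally, our exponents are large, and reducing them would be necessary for practical use.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:pos}}\label{app:pos}

\paragraph{The tail bound.} Condition on the precision and the noise. The resulting rule takes values in $\{e_1,e_2,e_3\}$ and is determined by at most three half-planes. Since $\tau_m$ is a seminorm, it suffices to treat such a rule.

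Let $Y,Y'$ be standard Gaussian points in $\R^2$ with correlation $\varrho=1-1/m$. Their projections on a unit vector are $A\pm A'$, where $A$ and $A'$ are independent centered Gaussians of variances $(1+\varrho)/2$ and $(1-\varrho)/2$. A threshold $\theta$ separates the projections only if $|A-\theta|\le|A'|$, which has probability at most $C/\sqrt m$. Therefore
\[
2(1-\varrho^m)\,\tau_m^2\le2\sum_{a,b}(1-\varrho^{a+b})|\hat g(a,b)|^2=\E|g(Y)-g(Y')|^2\le C/\sqrt m .
\]
As $\varrho^m\le1/e$, the first inequality of the lemma follows.

For the second inequality we first treat the logit rule with $0<\beta<\infty$. Put $\sigma=\sqrt{3/2}\,\beta$.

\paragraph{Step 1: the Fourier transform.} With $a=\sigma s/\sqrt3$ and $b=\sigma t$, we have $g^3=e^b/(e^b+2\cosh a)$. For $\omega>0$, a classical integral~\cite[3.983.1]{GR} gives
\[
\int_\R\frac{e^b\cos(\omega a)}{e^b+2\cosh a}\,da=\frac{2\pi}{\sinh\pi\omega}\times
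\begin{cases}
\cot\alpha\,\sinh\alpha\omega, & e^b=2\cos\alpha,\ \ 0<\alpha<\pi/2,\\
\coth\alpha\,\sin\alpha\omega, & e^b=2\cosh\alpha,\ \ \alpha>0.
\end{cases}
\]
Let $\nu$ be the density of $b\sim\mathcal N(0,\sigma^2)$, and let $Q(a)=\E_b[g^3]$. The function $Q$ is even, continuous and integrable. Average the last display over $b$, using $db=\tanh\alpha\,d\alpha$ in the second case. The Fourier transform of $Q$ is then $2\pi(I_1+I_2)/\sinh\pi\omega$, where
\[
I_1=\int_{-\infty}^{\log2}\nu(b)\cot\alpha\,\sinh\alpha\omega\,db,\qquad
I_2=\int_0^\infty\psi(\alpha)\sin\alpha\omega\,d\alpha,\qquad \psi(\alpha)=\nu\big(\log(2\cosh\alpha)\big).
\]
Clearly $I_1\ge0$. Since $\nu$ decreases on $[0,\infty)$, the function $\psi$ decreases to zero. Integration by parts gives
\[
I_2=\frac1\omega\int_0^\infty(-\psi'(\alpha))(1-\cos\alpha\omega)\,d\alpha\ \ge\ 0 .
\]

\paragraph{Step 2: a lower bound on the transform.} We claim that $I_1+I_2\ge c\,\sigma\omega/(1+\sigma^2\omega^2)$.

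If $\sigma\le1$, restrict $I_1$ to $b\in[-1,0]$. This interval has probability at least $1/3$. On it, $\alpha\ge\pi/3$ and $\cot\alpha\ge1/(2e)$. So $I_1\ge c\,\omega\ge c\,\sigma\omega$.

If $\sigma>1$, restrict the last integral to $\alpha\in[\sigma,2\sigma]$. There $b\in[\sigma,3\sigma]$, so $-\psi'(\alpha)=b\sigma^{-2}\nu(b)\tanh\alpha\ge c/\sigma^2$. Also
\[
\int_\sigma^{2\sigma}(1-\cos\alpha\omega)\,d\alpha\ge\sigma\Big(1-\frac{|\sin(\sigma\omega/2)|}{\sigma\omega/2}\Big)\ge c\,\sigma\min(1,\sigma^2\omega^2).
\]
This proves the claim.

A continuous integrable function with nonnegative Fourier transform satisfies the inversion formula. Substitute $\zeta=\sigma\omega/\sqrt3$ and use $\sinh\pi\omega\le\pi\omega e^{\pi\omega}$. We obtain $\E_t[g^3(s,t)]=\int_0^\infty f(\zeta)\cos(\zeta s)\,d\zeta$, with
\[
f(\zeta)=\frac{2\sqrt3\,(I_1+I_2)}{\sigma\sinh\pi\omega}\ge\frac{c\,e^{-6\zeta/\sigma}}{1+\zeta^2}.
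\]
By~\eqref{eq:cos},
\begin{equation}\label{eq:rho}
\rho_m\ge c\int_0^\infty\frac{e^{-6\zeta/\sigma}}{1+\zeta^2}\,\kappa_m(\zeta)\,d\zeta .
\end{equation}
The function $\log\kappa_m$ is stationary at $\sqrt{2m}$, and its second derivative is at least $-2$ to the right of that point. By Stirling's formula, $\kappa_m\ge c\,m^{-1/4}$ on $[\sqrt{2m},\sqrt{2m}+1]$. This interval lies below $3\sqrt m$, so
\begin{equation}\label{eq:rho2}
\rho_m\ge c\,m^{-5/4}e^{-18\sqrt m/\sigma}.
\end{equation}
As $\sigma\ge\beta$, this is the last assertion of the lemma. The case $\beta=\infty$ follows by dominated convergence.

\paragraph{Step 3: a matching bound on the tail.} Write $g^i=1/\sum_le^{U_l-U_i}$ with $U=(\sigma s/\sqrt3,-\sigma s/\sqrt3,\sigma t)$. Let one of $s,t$ be complex, with imaginary part at most $1/(2\sigma)$ in absolute value. Then every summand has positive real part and one of them equals 1, so $|g^i|\le1$. By Cauchy's estimate, $|\partial_s^rg^i|$ and $|\partial_t^rg^i|$ are at most $r!\,(2\sigma)^r$ on $\R^2$.

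For $r\le m$ we have $m!/(m-r)!\ge(m/e)^r$, and hence
\[
\|\partial_s^rg\|^2=\sum_{a\ge r,\ b\ge0}\frac{a!}{(a-r)!}|\hat g(a,b)|^2\ge(m/e)^r\sum_{a\ge m,\ b\ge0}|\hat g(a,b)|^2 .
\]
The same holds for $t$. Together these give
\begin{equation}\label{eq:tau}
\tau_m\le3\,(4\sigma r/\sqrt m)^r\qquad(0\le r\le m),
\end{equation}
where the right side is 3 for $r=0$.

\paragraph{Step 4: comparison.} Let $\theta=4\sigma\sqrt m$. If $\theta>1/2$, take $r=\lfloor\sqrt m/(8\sigma)\rfloor\le m$ in~\eqref{eq:tau}. Then $\tau_m\le6\cdot2^{-\sqrt m/(8\sigma)}$, and~\eqref{eq:rho2} gives $\rho_m\ge c\,m^{-5/4}(\tau_m/6)^C$.

If $\theta\le1/2$, take $r=m$ to get $\tau_m\le3\theta^m$. Restrict~\eqref{eq:rho} to $[\sigma m,2\sigma m]$, an interval of length at least $\theta/4$ that lies below $\sqrt m$. On it,
\[
\kappa_m\ge(\sigma m)^{2m}e^{-m}(2m)^{-m}=\big(\theta^2/(32e)\big)^m .
\]
Therefore $\rho_m\ge c\,\theta\,m^{-1}e^{-12m}(\theta^2/(32e))^m\ge\theta^{Cm}\ge(\tau_m/3)^C$.

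Since $\tau_m/(2m)\le1/(2m)\le1/2$, both cases give $\rho_m\ge(\tau_m/(2m))^{C_0}$ for a large enough $C_0$.

\paragraph{The other rules.} For $\beta=0$ both sides vanish. The noiseless rule has $\rho_m\ge c\,m^{-5/4}$, which suffices. The probit rule applies the noiseless rule to a copy of $(s,t)$ with correlation $\varrho=\beta/\sqrt{1+\beta^2}$. This multiplies $\hat g(a,b)$ by $\varrho^{a+b}$. Hence $\tau_m\le\varrho^m$ and $\rho_m\ge c\,m^{-5/4}\varrho^{2m}\ge c\,m^{-5/4}\tau_m^2$. Finally, $\rho_m$ is linear in $g$ and $(\tau_m/(2m))^{C_0}$ is convex in $g$, so the inequality passes to averages of rules. \qed

\subsection{Proof of Theorem~\ref{thm:sketch}}\label{app:sketch}

Condition on $T_{m-1}$, and put $\phi_j=T^+u_j^{\otimes m}=u_j\otimes T_{m-1}u_j^{\otimes(m-1)}$. Then $|\phi_j|^2=1-\ell(T_{m-1},u_j)$. By Lemmas~\ref{lem:moment} and~\ref{lem:pos},
\[
N:=\E\widehat N=\sum_jw_j\rho_m(g_j)\,\phi_j\phi_j^\top
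\]
is a sum of $k$ positive semidefinite matrices of rank at most one. The rows of $T^+$ have norm at most 1. By~\eqref{eq:orth}, each entry of the matrix being averaged has second moment at most 1. By Markov's inequality, $|\widehat N-N|\le\eta$ except with probability $1/(100L)$. Assume that this holds in every round.

Let $\Pi=I-VV^\top$. By Weyl's inequality, all eigenvalues of $\widehat N$ after the $k$th are at most $\eta$. So $\Pi N\Pi\preceq2\eta I$, and therefore $w_j\rho_m(g_j)|\Pi\phi_j|^2\le2\eta$ for each $j$.

The map $V^\top T^+\Sym$ is a sketch. It sends $u_j^{\otimes m}$ to a vector of squared norm $|\phi_j|^2-|\Pi\phi_j|^2$, and compression changes this squared norm by at most $2\eta$. Thus
\[
\ell(T_m,u_j)\le\ell(T_{m-1},u_j)+\frac{2\eta}{w_j\rho_m(g_j)}+2\eta .
\]
The bound follows because $\ell(T_0,u_j)=0$ and $w_j\rho_m(g_j)\le1$.

The width in Lemma~\ref{lem:compress} does not depend on the width of the input. So every $T_m$ has width $\poly(d,k,L,1/\eta)$. Each round applies a polynomial number of the operations in Appendix~\ref{app:train}, with products of at most two trains. \qed

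\subsection{Proof of Theorem~\ref{thm:predict}}\label{app:predict}

Take $L=\lceil(C_0/\epsilon)^4\rceil$ and $\eta=\epsilon^3(\epsilon/(2L))^{C_0}/(4kL)$. Condition on sketches that satisfy Theorem~\ref{thm:sketch}.

By~\eqref{eq:orth}, $\E[\Phi\Phi^\top]$ is block diagonal with blocks $T_aT_a^\top\otimes T_bT_b^\top\preceq I$. Hence the operator $\mathcal Af=\Phi^\top\E[\Phi f]$ on $L^2$ satisfies $0\preceq\mathcal A\preceq I$. We apply it to vector-valued functions coordinatewise.

The function $\tilde p=(\hat c_i^\top\Phi)_i$ has mean $\mathcal Ap$. With $n$ samples, $\E\|\tilde p-\mathcal Ap\|^2\le\E|\Phi|^2/n\le k^2(L+1)^2/n$. So $\|\tilde p-\mathcal Ap\|\le\epsilon$ with probability at least $0.99$.

It remains to bound $\|(I-\mathcal A)p\|$. Classes with $w_j<\epsilon/k$ contribute at most $\epsilon$ in total. For any other class, let $m_j\le L$ be the least $m\ge1$ with $\tau_m(g_j)\le\epsilon$. For $1\le l<m_j$, Lemma~\ref{lem:pos} gives $\rho_l(g_j)\ge(\epsilon/(2L))^{C_0}$. By the choice of $\eta$, we get $\ell(T_a,u_j)\le\epsilon^2$ for all $a<m_j$. Let
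\[
f_j=\sum_{a,b<m_j}\hat g_j(a,b)\,h_a(\ip{u_j,z})\,h_b(\ip{u_j,z'}).
\]
Using $(I-\mathcal A)^2\preceq I-\mathcal A$ and~\eqref{eq:stein},
\[
\|(I-\mathcal A)f_j\|^2\le\sum_{a,b<m_j}|\hat g_j(a,b)|^2\Big(1-|T_au_j^{\otimes a}|^2\,|T_bu_j^{\otimes b}|^2\Big)\le2\epsilon^2 .
\]
The rest of $g_j$ has norm at most $\epsilon$. Summing over the classes gives $\|(I-\mathcal A)p\|\le(2+\sqrt2)\epsilon$. Projection onto the simplex does not increase the error, so $\|\hat p-p\|\le5\epsilon$. The features $\Phi$ are evaluated in polynomial time by Appendix~\ref{app:train}. \qed

\subsection{Proof of Lemma~\ref{lem:resolve}}\label{app:resolve}

In both parts the condition on $|f|$ follows from $|f|\ge1-\sqrt{\ell(T,u)}$. Note also that $\|\Gamma\|_\op\le1$.

(i) Let $\bar\Gamma$ be the average of the $m$ operators that apply $\Gamma$ to one tensor factor. The rows of $T$ are symmetric, so $X_\Gamma=T\bar\Gamma T^\top$. Let $U=u^{\otimes m}$ and $\lambda=u^\top\Gamma u$. The vector $\Gamma u-\lambda u$ is orthogonal to $u$ and has norm at most 1. Hence $\bar\Gamma U-\lambda U$ is an average of $m$ orthogonal tensors of norm at most 1. By~\eqref{eq:loss},
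\[
|X_\Gamma f-\lambda f|\le|T^\top TU-U|+|\bar\Gamma U-\lambda U|\le\chi+m^{-1/2}.
\]

(ii) Let $f_j=Tu_j^{\otimes m}$ and $\lambda_j=u_j^\top\Gamma u_j$. By~\eqref{eq:loss},
\[
\big|\ip{f_i,f_j}-\ip{u_i,u_j}^m\big|\le\chi,\qquad
\big|\ip{f_i,X_\Gamma f_j}-(u_i^\top\Gamma u_j)\ip{u_i,u_j}^{m-1}\big|\le2\chi .
\]
So the Gram matrix of the $f_i$ is entrywise within $2\chi$ of $I_k$, and its eigenvalues are at least $1/2$. These are $k$ vectors in $\R^k$, so $\sum_if_if_i^\top\succeq I/2$. The display also gives $|\ip{f_i,X_\Gamma f_j-\lambda_jf_j}|\le5\chi$ for all $i,j$. Therefore $|X_\Gamma f_j-\lambda_jf_j|\le5\sqrt{2k}\,\chi\le8\sqrt k\,\chi$. \qed

\subsection{Proofs of Lemma~\ref{lem:w1} and Theorem~\ref{thm:noiseless}}\label{app:noiseless}

\begin{proof}[Proof of Lemma~\ref{lem:w1}]
Let $\mu=G-G'$, fix any $\epsilon>\|p_G-p_{G'}\|$, and put
\[
D_l=\Big|\int u^{\otimes l}d\mu(u)\Big|^2=\iint\ip{u,v}^l\,d\mu\,d\mu\in[0,4].
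\]
For the noiseless rule, the squared Hermite coefficient of $\E_t[g^3]$ at even order $l\ge2$ is at least $c\,l^{-5/2}$, by Lemma~\ref{lem:pos}. For odd orders we use
\[
\E_t[g^1-g^2]=\sign(s)\Pr_t[\sqrt3\,t<|s|]=\tfrac12\sign(s)+\tfrac12\E_t\sign\big(\tfrac12s+\tfrac{\sqrt3}2t\big).
\]
Its coefficient at order $l$ is $(1+2^{-l})/2$ times that of $\sign$. The squared coefficients of $\sign$ are the Taylor coefficients of $(2/\pi)\arcsin$, which are at least $c\,l^{-3/2}$ for odd $l$. Average $p_G-p_{G'}$ over $z'$ and apply Parseval's identity to obtain $\sum_{l\ge1}l^{-5/2}D_l\le C\epsilon^2$.

On the sphere, $|u-v|=\sqrt2\,(1-\sum_{l\ge1}b_l\ip{u,v}^l)$ with $0<b_l\le Cl^{-3/2}$. Since $\mu$ has total mass zero, splitting the sum at $l=\epsilon^{-4/3}$ gives
\[
\mathcal E:=-\iint|u-v|\,d\mu\,d\mu=\sqrt2\sum_{l\ge1}b_lD_l\le C\epsilon^{2/3}.
\]

Project both distributions by $u\mapsto\ip{Z,u}$, where $Z\sim\mathcal N(0,I_d)$. Let $F_Z$ be the difference of the two distribution functions, so the projections are at Wasserstein distance $\int|F_Z|$. We have $\int F_Z^2=-\frac12\iint|\ip{Z,u-v}|\,d\mu\,d\mu$, whose expectation is $\mathcal E/\sqrt{2\pi}$. The support of $F_Z$ has expected length at most $2\sqrt n$. By Cauchy--Schwarz, $\E\int|F_Z|\le Cn^{1/4}\epsilon^{1/3}$.

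By a union bound, with probability at least $1/2$ all pairs of support points satisfy $|u-v|\le n^2|\ip{Z,u-v}|$. On that event, couplings of the projections lift to the sphere, and $W_1(G,G')\le n^2\int|F_Z|$. Hence $W_1(G,G')\le2n^2\,\E\int|F_Z|\le Cn^{9/4}\epsilon^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
Let $\epsilon_1\in(0,1)$ be chosen below. Take $\delta$ as in Lemma~\ref{lem:extract} and $L=\lceil4/\delta^2\rceil$. Here $\rho_l\ge cL^{-5/4}$ for $l\le L$. So Theorem~\ref{thm:sketch}, with $\eta=1/\poly(d,k,1/\epsilon_1)$, gives $\ell(T_L,u_j)\le\delta^2/4$ whenever $w_j\ge\epsilon_1/k$. These $u_j$ are $\delta$-resolved by Lemma~\ref{lem:resolve}(i).

Let $\mathcal V$ consist of the outputs of Lemma~\ref{lem:extract} and their negatives. Let $G^\circ$ be obtained by moving each $u_j$ to a nearest point of $\mathcal V$. Write $p_u$ for the choice probabilities of a single direction. A union bound over the three pairs of items gives $\|p_u-p_v\|^2\le3|u-v|$. Hence
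\[
\|p_{G^\circ}-p_G\|\le\sqrt{3\epsilon_1}+\sqrt2\,\epsilon_1\le4\sqrt{\epsilon_1}.
\]

For $G'$ supported on $\mathcal V$, the loss $\E|e_y-p_{G'}|^2$ equals $\|p_{G'}-p_G\|^2$ plus a constant. It is a quadratic in the weights of $G'$, determined by the probabilities $\E\ip{e_y,p_v}$ and $\E\ip{p_v,p_{v'}}$. With probability $0.99$, polynomially many fresh samples estimate all of these within $\epsilon_1$. The empirical loss is then uniformly within $3\epsilon_1$ of the true loss.

The empirical loss is convex, so we can minimize it to accuracy $\epsilon_1$. The result $\widehat G$ satisfies $\|p_{\widehat G}-p_G\|^2\le23\epsilon_1$. By Lemma~\ref{lem:w1}, $W_1(\widehat G,G)\le Ck^{9/4}\epsilon_1^{1/6}$. For $\epsilon\le1$ it suffices to take $\epsilon_1=c\,\epsilon^6k^{-14}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:logit}}\label{app:logit}

In this subsection constants may depend on $B$. For real $\vartheta$, let
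\[
D_\vartheta(s,t)=1+2\cosh(\vartheta s/\sqrt2)\,e^{-\sqrt{3/2}\,\vartheta t},\qquad \Lambda_\vartheta=1/D_\vartheta .
\]
Then $\Lambda_\beta$ is the third coordinate of the logit rule, and $\Lambda_{-\beta}(s,t)=\Lambda_\beta(-s,-t)$.

\begin{lemma}\label{lem:poles}
Let $w,w'\in[0,1]$, $|\vartheta|,|\vartheta'|\in[1/B,B]$, $m\ge1$ and $\mu\in(0,1)$. If $\tau_m(w\Lambda_\vartheta-w'\Lambda_{\vartheta'})\le\mu$, then
\[
w\,\big(|\vartheta-\vartheta'|+|w-w'|\big)\le e^{C\sqrt m}\mu^c .
\]
\end{lemma}

\begin{proof}
Let $P$ be the part of $w\Lambda_\vartheta-w'\Lambda_{\vartheta'}$ with $a,b<m$, so $\|P\|\le1$. We have $\mathrm{He}_a(\zeta)=\sum_l\binom al\zeta^l\,\mathrm{He}_{a-l}(0)$ and $|\mathrm{He}_n(0)|\le\sqrt{n!}$. Hence $|h_a(\zeta)|\le e^{|\zeta|\sqrt a}$ for complex $\zeta$. Consider the entire function
\[
E=D_\vartheta D_{\vartheta'}\,(w\Lambda_\vartheta-w'\Lambda_{\vartheta'}-P)=wD_{\vartheta'}-w'D_\vartheta-D_\vartheta D_{\vartheta'}P .
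\]
Its norm in $L^2([-1,1]^2)$ is at most $C\mu$.

We first show that $E$ is small on the complex polydisc of radius $R=4B$. The Legendre polynomial of degree $n$ is at most $(2R+1)^n$ in modulus on the disc of radius $R$. So there is a constant $C_1\ge R$ such that every polynomial of total degree less than $n$ is bounded on the polydisc by $C_1^n$ times its norm in $L^2([-1,1]^2)$.

On the polydisc of radius $2C_1$, both $|P|$ and $|E|$ are at most $K=e^{C\sqrt m}$. By Cauchy's estimate, the Taylor polynomial of $E$ of total degree less than $n$ has error at most $2K(2C_1)^{-n}$ at radius 1, and at most $2K2^{-n}$ at radius $R$. Thus at radius $R$ we have $|E|\le C(C_1^n\mu+K2^{-n})$. Taking $n=\lceil\log(1/\mu)/\log(2C_1)\rceil$ gives $|E|\le CK\mu^c$ there.

Put $\lambda=\sqrt{3/2}\,\vartheta$ and $r=\vartheta'/\vartheta\in[-B^2,B^2]$. Evaluate at $s=0$ and $t=(\log2+i\pi)/\lambda$, which has modulus at most $3B$. At this point $D_\vartheta=0$ and $\partial_tD_\vartheta=\lambda$, so
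\[
|E|=w\,\big|1+2^{1-r}e^{-i\pi r}\big|\ge w\,|1-2^{1-r}|\ge c\,w\,|\vartheta-\vartheta'| .
\]
This gives $w|\vartheta-\vartheta'|\le CK\mu^c$. At the same point, $D_{\vartheta'}$ and $\partial_tD_{\vartheta'}-\lambda$ are $O(|\vartheta-\vartheta'|)$. Hence
\[
\partial_tE=w\,\partial_tD_{\vartheta'}-w'\lambda-\lambda D_{\vartheta'}P=(w-w')\lambda+O(K|\vartheta-\vartheta'|).
\]
Cauchy's estimate gives $|\partial_tE|\le CK\mu^c$. Multiplying by $w$, we get $w|w-w'|\le CK^2\mu^c$.
\end{proof}

Let $\mu$ be a small number, chosen at the end, and set
\[
m_1=\lceil4\Delta^{-2}\log(1/\mu)\rceil,\qquad m_2=m_1+\lceil(C_0/\mu)^4\rceil,\qquad
\epsilon_1=\min\Big(\frac{\Delta^2}4,\ \frac\mu{m_2},\ \frac\epsilon{2B}\Big).
\]

\paragraph{Directions.} Take $\delta$ as in Lemma~\ref{lem:extract}, $\chi=\delta/(8\sqrt k)$ and $L=1+\lceil2\Delta^{-2}\log(1/\chi)\rceil$. Separation gives $|\ip{u_i,u_j}|\le1-\Delta^2/2$, so $|\ip{u_i,u_j}|^{L-1}\le\chi$. By Lemma~\ref{lem:pos} and Theorem~\ref{thm:sketch}, the choice
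\[
\eta=c\,\chi^2w_{\min}L^{-9/4}e^{-18B\sqrt L}
\]
gives $\ell(T_L,u_j)\le\chi^2$ for all $j$. Lemmas~\ref{lem:resolve}(ii) and~\ref{lem:extract} then yield exactly $k$ vectors, one within $\epsilon_1$ of each $u_j$ up to sign. Since $\sqrt L\le C(\Delta^{-2}+\log(1/\chi))$, this takes time $e^{C/\Delta^2}(dk/(\epsilon_1w_{\min}))^C$.

\paragraph{Signs, precisions and weights.} Let $v$ be the output for class $j$. Choose $\vartheta=\pm\beta_j$ so that $|\vartheta v-\theta_j|\le B\epsilon_1$. By~\eqref{eq:stein},
\[
\E\big[\one\{y=3\}\,h_a(\ip{v,z})\,h_b(\ip{v,z'})\big]=\sum_iw_i\,\hat\Lambda_{\beta_i}(a,b)\,\ip{u_i,v}^{a+b}.
\]
View this as a vector indexed by $\mathcal I=\{(a,b):m_1\le\max(a,b)<m_2\}$.

For $i\ne j$ we have $|\ip{u_i,v}|\le1-\Delta^2/4$, so these terms have total norm at most $\mu$. The term $i=j$ is within $m_2\epsilon_1^2\le\mu$ of $w_j\hat\Lambda_\vartheta$. With $\lceil100km_2^2/\mu^2\rceil$ fresh samples, the empirical vector is within $\mu$ of its mean for all $k$ outputs, with probability $0.99$. It is then within $3\mu$ of $w_j\hat\Lambda_\vartheta$.

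Search a grid of mesh $\mu$ over $w'\in[0,1]$ and $|\vartheta'|\in[1/B,B]$. Take the pair for which $w'\hat\Lambda_{\vartheta'}$ is closest on $\mathcal I$ to the empirical vector. The vectors $\hat\Lambda_{\vartheta'}$ can all be computed within $\mu$ by simulation, in time $\poly(m_2,1/\mu)$ and with probability $0.99$.

Since $\|\Lambda_\vartheta-\Lambda_{\vartheta'}\|\le C|\vartheta-\vartheta'|$, some grid point is at distance at most $C\mu$. So for the chosen pair, $w_j\Lambda_\vartheta-w'\Lambda_{\vartheta'}$ has norm at most $C\mu$ on $\mathcal I$. Its tail $\tau_{m_2}$ is at most $2\mu$ by Lemma~\ref{lem:pos}. Hence its tail $\tau_{m_1}$ is at most $C\mu$, and Lemma~\ref{lem:poles} gives
\[
w_{\min}\big(|\vartheta-\vartheta'|+|w_j-w'|\big)\le e^{C\sqrt{\log(1/\mu)}/\Delta}\,\mu^c\le e^{C'/\Delta^2}\mu^{c/2}.
\]
The last step is the inequality of arithmetic and geometric means.

Take $\mu=(\epsilon\,w_{\min})^{C}e^{-C/\Delta^2}$ with $C$ large, so that the right side is at most $w_{\min}\epsilon/2$. Then $\hat w_j=w'$ and $\hat\theta_j=\vartheta'v$ have error at most $\epsilon$. The quantities $1/\mu$, $m_2$ and $1/\epsilon_1$ are at most $e^{C/\Delta^2}(\epsilon\,w_{\min})^{-C}$, which gives the running time. \qed

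\section{Tensor Methods}

\subsection{Trains and Proof of Lemma~\ref{lem:compress}}\label{app:train}

Each coordinate of a train is a scalar train of the same width. The following operations on scalar trains take polynomial time.
\begin{enumerate}
\item \emph{Algebra.} Linear combinations use block matrices, and the widths add. Products use Kronecker products, and the widths multiply. Multiplying by $v_i$ or differentiating in $v_i$ changes only $A_i$.
\item \emph{Contraction with the score.} If $P(v)=\ip{A,v^{\otimes m}}$, then $\sqrt{m!}\,\ip{A,H_m(z)}=P(-\nabla)\gamma(z)/\gamma(z)$. Since $\gamma$ is a product density, this number is obtained by replacing every $v_i^l$ in $A_i$ by $\mathrm{He}_l(z_i)$ and multiplying the matrices.
\item \emph{Inner products.} Write $A_i(v_i)=\sum_lA_{i,l}v_i^l$. The symmetric tensors of two trains of order $m$ have inner product $\frac1{m!}\prod_i\big(\sum_ll!\,A_{i,l}\otimes A'_{i,l}\big)$.
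\end{enumerate}
The first two operations compute $\widehat N$, $V^\top T^+\Sym$ and $\Phi$. The operator $\bar\Gamma$ of Appendix~\ref{app:resolve} sends the polynomial $P$ to $v^\top\Gamma\nabla P(v)/m$, so the first and third compute $X_\Gamma$.

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
The polynomials $\sqrt{m!/\alpha!}\,v^\alpha$ with $\sum_i\alpha_i=m$ correspond to an orthonormal basis of the symmetric tensors. In this basis a symmetric tensor is an array indexed by $\alpha\in\{0,\dots,m\}^d$, which we set to zero when $\sum_i\alpha_i\ne m$. The tensor $u^{\otimes m}$ becomes the unit array
\[
K_u(\alpha)=\sqrt{m!/\alpha!}\ u^\alpha\ \one\Big\{\sum_i\alpha_i=m\Big\}.
\]
The sketch $T'$ becomes an array with one more index, in $[k]$, and with squared norm at most $k$. After rescaling the coefficients $A_{i,l}$, its train is a tensor train for this array in the sense of~\cite{Ose}.

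The $i$th \emph{unfolding} of an array is the matrix with rows indexed by $(\alpha_1,\dots,\alpha_i)$ and columns indexed by the rest. Let $\theta=\eta/(d\sqrt{m+1})$. For $i=d-1,\dots,1$, project the $i$th unfolding of the current array onto its left singular vectors with singular value above $\theta$. There are at most $k/\theta^2$ of them. Later steps act only on the row indices of this unfolding, so they do not raise its rank.

This is tensor train rounding~\cite{Ose}. After the factors are orthogonalized from left to right by QR decompositions, each step is the singular value decomposition of one factor. It takes polynomial time and leaves width at most $k/\theta^2$.

Finally, set to zero the entries with $\sum_i\alpha_i\ne m$. Carrying the running degree in the inner index does this and multiplies the width by at most $m+1$. The resulting map $T$ is $T'$ composed with orthogonal projections, the last of which is onto the symmetric tensors. So $T$ is a sketch of the stated width.

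To bound the error, fix unit vectors $u\in\R^d$ and $e\in\R^k$. The $i$th unfolding of $K_u\otimes e$ is a sum of $m+1$ matrices of rank at most one, one for each value of $\alpha_1+\dots+\alpha_i$. Its Euclidean norm is 1, so its nuclear norm is at most $\sqrt{m+1}$. The part removed in step $i$ has an $i$th unfolding of operator norm at most $\theta$. That step therefore changes the inner product with $K_u\otimes e$ by at most $\theta\sqrt{m+1}$. The final step does not change it. In total, $|\ip{e,(T-T')u^{\otimes m}}|\le d\theta\sqrt{m+1}=\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:extract}}\label{app:extract}

\paragraph{Procedure.} Divide $\R$ into intervals of length $\epsilon_1/d$, with a uniformly random shift. Start with one branch, carrying the matrix $Y=I_k$, and process the matrices $\Gamma\in\mathcal G$ in turn. For each branch $Y$ and each interval that contains an eigenvalue of $X_\Gamma$, create the child $\Pi Y$, where $\Pi$ is the spectral projection of $X_\Gamma$ on that interval. Keep the children with $|\Pi Y|^2\ge1/2$.

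Each final branch has selected one interval for every pair $a\le b$. Form the symmetric matrix $\widehat M$ of their midpoints, and output a unit eigenvector for its largest eigenvalue.

\paragraph{Analysis.} The squared norms of the children of $Y$ sum to $|Y|^2$. So the squared norms at each level sum to at most $k$, and at most $2k$ branches are kept. Each has at most $k$ children, so the time is polynomial.

Let $\omega=\epsilon_1/(200kd^3)$. With probability at least $0.99$, all the numbers $u^\top\Gamma u$, for $u$ in the given set and $\Gamma\in\mathcal G$, are at distance at least $\omega$ from the endpoints of the intervals.

Fix such a $u$, put $f=Tu^{\otimes m}$, and follow the intervals that contain $u^\top\Gamma u$. Each projection on this path satisfies $|\Pi f-f|\le\delta/\omega$. By telescoping, every partial product $Y$ satisfies $|Yf-f|\le d^2\delta/\omega=1/(8k)$. Since $1-1/(8k)\le|f|\le1$,
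\[
|Y|^2\ge|Yf|^2\ge\Big(1-\frac1{4k}\Big)^2>1-\frac1{2k}\ge\frac12 .
\]
So the branch is kept, and its matrix satisfies $|\widehat M-uu^\top|\le\epsilon_1/2$.

The output $v$ of this branch satisfies $v^\top\widehat Mv\ge u^\top\widehat Mu$. Rearranging gives
\[
\tfrac12|vv^\top-uu^\top|^2\le\ip{vv^\top-uu^\top,\ \widehat M-uu^\top}.
\]
Hence $\min_\pm|v\pm u|\le|vv^\top-uu^\top|\le\epsilon_1$.

Finally, suppose that the set has $k$ members, more than $2\epsilon_1$ apart up to sign. Their branches are distinct and have total squared norm above $k-1/2$. No other branch can be kept. \qed

\end{document}
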